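# Discrepancy Determines Underlying Dynamic Regret, with Applications to Geometric Set Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In underlying dynamic regret, introduced by Qian et al. (2024), the learner receives both gradients and a noisy observation of the comparator. Either source alone leaves a regret of order at least $\sqrt T$. This paper asks which property of the losses decides how much the two achieve together. We answer this when the comparator is a label distribution, the observation is one sample from it, and the losses are convex and Lipschitz in a given family of linear statistics. Up to polylogarithmic factors, the minimax regret against a fixed distribution equals the *hereditary discrepancy* of the family on $T$ points. It is $\widetilde\Theta(T^{1/2-1/(2d)})$ for halfspaces in $\mathbb R^d$ and polylogarithmic for boxes. For drifting distributions, we determine the minimax regret for every finite family and every order of path length, and attain it without knowing the path length. The upper bounds show that sampling error lies close to low-dimensional subspaces, within which gradients can correct it cheaply.

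## 1. Introduction

Non-stationary online learning is usually modeled as a game of $T$ rounds. In round $t$, the learner picks $\theta_t$ from a convex set, and a convex loss $f_t$ is revealed. Performance is measured against comparators $\mu_1,\dots,\mu_T$ by the dynamic regret (Zinkevich, 2003)

$$\mathbf{Reg}_T\triangleq\sum_{t=1}^T f_t(\theta_t)-\sum_{t=1}^T f_t(\mu_t).\tag{1}$$

Qian et al. (2024) noted that in applications such as online label shift, the learner also sees an unbiased estimate of $\mu_t$. They called the resulting measure *underlying dynamic regret*. Their algorithm uses the estimates to decide when to restart, and its guarantee for convex losses is at best $\sqrt T$.

That rate is a barrier for each source of information separately. With two labels and a fixed comparator, gradients alone face the $\sqrt T$ lower bound for two experts. Samples alone accumulate estimation error $\sum_t t^{-1/2}\asymp\sqrt T$. We therefore ask: *for which losses does combining samples with gradients break this barrier, and by how much?*

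We show that the answer is combinatorial discrepancy. Suppose the losses depend on a distribution through the masses it assigns to a family of sets. Against a fixed distribution, the minimax regret is, up to polylogarithmic factors, the imbalance that must be tolerated when the worst $T$ points are colored with two colors. VC dimension does not predict this quantity. Half-planes have VC dimension 3 and regret about $T^{1/4}$, whereas boxes in any fixed dimension have polylogarithmic regret.

Under drift, the discrepancy at every sample size matters. If it grows as $s^\alpha$ on $s$ points and the $k$-th order path length is $P\in[1,T^{k+1}]$, the bounds below all take the form $T^aP^{(1-a)/(k+1)}$.

| Method | Exponent $a$ |
|---|---|
| Detection and restart (Qian et al., 2024) | $\frac{k+2}{2k+3}$ |
| Gradients only, $k=0$ (Luo & Schapire, 2015) | $\frac12$ |
| **This paper, with a matching lower bound** | $\max\{\alpha,\frac1{2k+3}\}$ |

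**Related Work.** Without observations of the comparator, the optimal Euclidean rate for convex losses is $\sqrt{T(1+P)}$ (Zhang et al., 2018). Wang, Zhao & Zhou (2026) obtain near-optimal rates for higher-order differences. Rates below $\sqrt T$ in that literature rely on curved losses (Baby & Wang, 2021; 2023), while ours need no curvature. To our knowledge, the connection between underlying regret and discrepancy is new. Appendix A credits the techniques we borrow.

**Organization.** Section 2 defines the problem, Section 3 gives the algorithm and the bounds, and Section 4 applies them to set systems. Section 5 concludes. Appendix B states the results we cite, and Appendix C contains the proofs.

## 2. Performance Measure

Decisions and comparators lie in the simplex $\Delta_K$. The comparators are fixed in advance and hidden from the learner.

**Assumption 1** (observation model). *After round $t$, the learner sees a label $y_t\sim\mu_t$. The labels are independent.*

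This is the model of Qian et al. (2024) with the one-hot vector of $y_t$ as the unbiased estimate.

The losses are described by a known matrix $A\in\mathbb R^{m\times K}$ with columns $a_1,\dots,a_K$, scaled so that $\max_{i,y}|A_{iy}|=1$. Each row is a statistic, such as the indicator of a set or the class-wise risks of a classifier.

**Assumption 2** (losses). *Each loss is $f_t(\theta)=\varphi_t(A\theta)$, where $\varphi_t:\mathbb R^m\to\mathbb R$ is convex and $1$-Lipschitz in $\|\cdot\|_\infty$. The learner sees a subgradient of $\varphi_t$ at $A\theta_t$.*

These are exactly the convex functions on $\Delta_K$ that are $1$-Lipschitz for $\|A(\theta-\theta')\|_\infty$. Subtracting one vector from all columns leaves the class unchanged. After rescaling, any nontrivial instance can therefore be given $a_K=0$. Only the lower bound uses this normalization.

**Non-stationarity Measure.** With $\nabla\mu_t=\mu_t-\mu_{t-1}$, the $k$-th order path length is

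$$P_T^k\triangleq T^k\sum_{t=k+2}^T\|\nabla^{k+1}\mu_t\|_1 .$$

**Complexity Measure.** Let $A_J$ be the submatrix with column set $J$, and define

$$H_s\triangleq\max_{|J|\le s}\ \min_{x\in\{\pm1\}^J}\|A_Jx\|_\infty,\qquad \Gamma_s\triangleq\max_{|J|\le s}\gamma_2(A_J).$$

Here $\gamma_2(M)$ is the least $\gamma$ such that $M=UC$, with the rows of $U$ of Euclidean norm at most $\gamma$ and the columns of $C$ of norm at most $1$. The number $H_s$ is the hereditary discrepancy on $s$ points. It equals $\Gamma_s$ up to logarithmic factors (Appendix B), and $1\le\Gamma_s\le\sqrt s$. Our rate is

$$\Psi(P)\triangleq\max_{1\le s\le T}\Gamma_sM_s,\qquad M_s\triangleq\min\Big\{\frac Ts,\ 1+\Big(\frac{TP^2}{s}\Big)^{\frac1{2k+3}}\Big\}.\tag{2}$$

In particular, $\Psi(0)=\Gamma_T$.

**Remark 1** (reading the rate). An environment that hides a perturbation on $s$ labels can collect regret about $\Gamma_s$. The horizon and the budget $P$ let it do so about $M_s$ times. ¶

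We write $u_t=A\mu_t$ and $L=\ln(3mKT)$. The symbol $\lesssim$ hides constants that depend only on $k$.

## 3. Discrepancy-based Framework

Our method forecasts $u_t$ from the labels and uses gradients to correct the forecast. We first describe the structure of the forecast error, then give the algorithm and its guarantees.

### 3.1. Structure of the Sampling Error

In this subsection, $A$ may be any nonzero real matrix with $m$ rows. The starting point is an online Gram–Schmidt procedure that controls all rows at once.

**Lemma 1** (Online Residuals). *Fix $s\ge1$. There is a deterministic online rule that, on receiving columns $b_1,\dots,b_s$ of $A$, outputs $r_j\in b_j+\operatorname{span}(b_1,\dots,b_{j-1})$ such that every row $i$ satisfies*

$$\sum_{j=1}^s r_j(i)^2\le B\triangleq2\Gamma_s^2(1+\ln s)\ln(2m).$$

**Lemma 2** (Low-dimensional Approximation).

*(a) Let $n\ge s$, let $y_j\sim\mu_j$ for $j\le n$, and let $z_1,\dots,z_s\sim\frac1n\sum_j\mu_j$, all independent. Fix weights $|w_j|\le1/n$. With probability at least $1-\delta$,*

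$$\operatorname{dist}_\infty\Big(\sum_{j=1}^n w_j(a_{y_j}-A\mu_j),\ \operatorname{span}(a_{z_1},\dots,a_{z_s})\Big)\lesssim\frac{\Gamma_s\ln^2(3ms/\delta)}{\sqrt{sn}}.$$

*(b) Every vector $Ac$ lies within $\ell_\infty$-distance $O(\|c\|_1\Gamma_s\ln^2(3ms)/s)$ of the span of at most $4s$ columns.*

Ignoring logarithms, part (a) splits the error of an empirical mean into components of dimension $s=1,2,4,\dots$ and size $\Gamma_s/\sqrt{sn}$. Learning an $s$-dimensional vector from $n$ gradients costs $\sqrt{sn}$ times its size. Each component therefore costs about $\Gamma_s$.

### 3.2. Multi-resolution Correction

Let $s_0$ be the least power of two that is at least $k+1$. We assume $T>s_0$, since otherwise the regret is bounded by a constant. A *level* is a power of two in $[s_0,T]$.

**Forecasts.** We use the dyadic intervals $I=(jn,(j+1)n]$ that meet $[T]$, where $n$ is a power of two. We write $|I|=n$ and ignore rounds after $T$. Call $I$ *eligible* if $j\ge1$ and $n\ge s_0$, and let $I^-$ be the preceding interval of the same length.

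Let $F_I$ map a sequence on $I^-$ to its least-squares polynomial of degree at most $k$. The forecast on $I$ is $p_I=F_I\big((a_{y_\tau})_{\tau\in I^-}\big)$. An eligible interval is *$s$-calm* if

$$|I|\ge s\quad\text{and}\quad |I|^{k+1/2}\,V(I)\le\sqrt s,\qquad V(I)\triangleq\sum_{\tau\in I^-\cup I,\ \tau\ge k+2}\|\nabla^{k+1}\mu_\tau\|_1 .$$

The algorithm does not know which intervals are calm.

**Lemma 3** (Codebooks). *There are a number $\rho=C_kL^3$ and, for each level $s$ and eligible $I$, a finite set $\mathcal W_{I,s}$ of sequences $I\to\mathbb R^m$ with the following properties. The sets depend only on $(A,k,T)$, and they satisfy $\ln|\mathcal W_{I,s}|\lesssim sL$ and $\mathcal W_{I,s_0}=\{0\}$. With probability at least $1-1/T$, for every level $s$ and every $s$-calm $I$, some $w\in\mathcal W_{I,s}$ satisfies*

$$\max_{t\in I}\|u_t-p_I(t)-w(t)\|_\infty\le\frac{\rho\,\Gamma_s}{\sqrt{s|I|}}.\tag{3}$$

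**Pilot.** In round $t$, list the eligible intervals containing $t$ by increasing length. Associate with each $I$ the $\ell_\infty$-ball of center $p_I(t)$ and radius $\rho\Gamma_{s_0}/\sqrt{s_0|I|}$. Take the longest initial segment of the list, possibly empty, whose balls have a common point in $[-1,1]^m$. The pilot $\bar x_t$ is such a point.

**Predictors.** The *candidates* on $I$ at a level $s>s_0$ are the sequences $p_I+w$ with $w\in\mathcal W_{I,s}$. At level $s_0$, the only candidate is $\bar x$.

A *predictor* $h$ is indexed by a level $s>s_0$, two eligible intervals $I,I'$, a level-$s$ candidate $\xi$ on $I$, and a level-$s/2$ candidate $\xi'$ on $I'$. It outputs

$$h_t=\frac{\xi_t-\xi'_t}{\beta_s},\qquad\beta_s\triangleq\frac{12\rho\Gamma_s}{s},$$

if $t\in I\cap I'$ and this vector has $\ell_\infty$-norm at most $1/2$. Otherwise $h_t=0$. The output depends only on earlier labels.

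The prior $\pi$ is uniform over levels, and then uniform over the indices at that level. Thus $\ln(1/\pi(h))\lesssim sL$ at level $s$.

> **Algorithm 1: Forecast and Correct**
>
> **Initialize:** $W_0(h)=\pi(h)$ and $\psi(x)=\operatorname{dist}_\infty(x,A\Delta_K)$.
>
> **For** $t=1,\dots,T$:
> 1. Set $x_t=\bar x_t+\sum_hW_{t-1}(h)\,h_t$.
> 2. Play $\theta_t\in\arg\min_{\theta\in\Delta_K}\|A\theta-x_t\|_\infty$.
> 3. Let $g_t$ be the average of the observed subgradient and a subgradient of $\psi$ at $x_t$.
> 4. Set $W_t(h)=W_{t-1}(h)(1-\langle g_t,h_t\rangle)$, and observe $y_t$.

### 3.3. Theoretical Analysis

**Theorem 1** (Upper Bound). *With probability at least $1-1/T$ over the labels, simultaneously for all loss sequences, Algorithm 1 satisfies*

$$\mathbf{Reg}_T\lesssim L^6\,\Psi(P_T^k).$$

**Theorem 2** (Lower Bound). *Let $a_K=0$ and $P\ge0$. For every learner, there are comparators with $P_T^k\le P$ and losses, both fixed in advance, such that*

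$$\mathbb E[\mathbf{Reg}_T]\gtrsim\Psi(P)/\ln(2T).$$

*This holds even if the learner sees all labels before the first round and the whole function $f_t$ after round $t$.*

Regret never exceeds $2T$, so Theorem 1 also holds in expectation. Hence **the minimax underlying dynamic regret is $\Psi(P)$, up to polylogarithmic factors in $mKT$, for every matrix, order and budget.** The rate is the same for oblivious and adaptive losses.

Algorithm 1 has exponentially many predictors. For a fixed comparator, the labels themselves supply the subspaces, and the enumeration disappears.

**Theorem 3** (Efficiency for a Fixed Comparator). *If $\mu_t\equiv\mu$, an algorithm running in time polynomial in $m,K,T$ achieves*

$$\mathbf{Reg}_T\lesssim\Gamma_T\ln^5(3mT)$$

*with probability at least $1-1/T$. It does not need to know $\Gamma_T$.*

**Remark 2** (label shift). Suppose the learner sees only the hard prediction of a classifier with invertible confusion matrix $C_0$. That prediction has law $C_0\mu_t$, whose path length is at most $P_T^k$. Theorem 1 then holds with $\Gamma_s$ computed for $AC_0^{-1}$: build the forecasts from that matrix, rescale, and keep projecting onto $A\Delta_K$. Gradients of the losses being scored are still required. There is thus no conflict with the $T^{2/3}P^{1/3}$ rate for unsupervised label shift (Bai et al., 2022). ¶

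## 4. Applications: Set Systems

Let $A$ be the incidence matrix of a family of subsets of $[K]$, with at least two distinct columns. The losses are then $1$-Lipschitz for the distance $\max_F|\theta(F)-\theta'(F)|$, where $F$ ranges over the family. Subtracting $a_K$ from all columns changes $\Gamma_s$ by at most $1$ and leaves it at least $1$. Theorem 2 therefore applies without the normalization.

### 4.1. Fixed Distributions

For bounded VC dimension, the dependence on the size of the system disappears.

**Theorem 4** (Regret Equals Discrepancy). *Suppose the family has VC dimension at most $v\ge1$ and $\mu_t\equiv\mu$. The minimax expected regret $\mathcal R_T$ satisfies*

$$\frac{H_T}{\sqrt v\,\ln^{3/2}(3T)}\ \lesssim\ \mathcal R_T\ \lesssim\ H_T\,v^5\ln^6(3T),$$

*whatever $m$ and $K$ are. The upper bound is attained in polynomial time.*

Known discrepancy bounds now give the worst-case regret over finite point sets in $\mathbb R^d$, for fixed $d$. It is polylogarithmic in $T$ for axis-parallel boxes and $\widetilde\Theta(T^{1/2-1/(2d)})$ for halfspaces.

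### 4.2. Drifting Distributions

**Corollary 1** (Phase Transition). *Suppose that $mK$ is polynomial in $T$, and that $H_s=s^\alpha$ for all $s\le T$ up to polylogarithmic factors in $T$, where $0\le\alpha\le1/2$. For $1\le P\le T^{k+1}$, the minimax regret is*

$$\widetilde\Theta\big(T^aP^{\frac{1-a}{k+1}}\big),\qquad a=\max\Big\{\alpha,\frac1{2k+3}\Big\}.$$

Consider halfspaces on worst-case point sets of polynomial size, with $k=0$. The rate is $T^{1/3}P^{2/3}$ in dimensions one, two and three. From dimension four onward, it is $T^{1/2-1/(2d)}P^{1/2+1/(2d)}$.

**Remark 3** (size matters under drift). Some dependence on the size of $A$ is necessary in Theorem 1. For initial segments of $2^T+1$ ordered points, with $k=0$ and $1\le P\le T$, we have $\Psi(P)=O(T^{1/3}P^{2/3})$. The minimax regret is nevertheless $\Omega(\sqrt{TP})$, as Appendix C.8 shows. ¶

## 5. Conclusion

Hereditary discrepancy measures how much a sample from the comparator is worth in online convex optimization. It determines the regret against a fixed distribution, and through (2) it determines the regret under drift of every order.

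We have not optimized the logarithmic factors, and two larger questions remain. One is whether the dynamic bound can be attained in polynomial time. The other is whether (2) remains correct for norms that need exponentially many rows, where the factor $L^6$ is no longer negligible.

## A. Related Work

**Online learning and trend filtering.** Polynomial forecasts on adaptive intervals appear in Baby & Wang (2020). Our pilot is the intersection-of-confidence-intervals rule of Goldenshluger & Nemirovski (1997). Learning the increments between successive approximations is algorithmic chaining (Gaillard & Gerchinovitz, 2015), and adding bettors over a dictionary follows Zhang et al. (2023). The multiplicative update comes from Cesa-Bianchi et al. (2007), and the treatment of constraints from Cutkosky & Orabona (2018).

**Discrepancy and factorization.** Hereditary discrepancy also characterizes the error of private query release (Nikolov et al., 2013). Our lower bound is related in spirit to the volume arguments of Hardt & Talwar (2010). Nikolov et al. (2026) compute $\gamma_2$ factorizations online. Lemma 1 differs in that it subtracts from each column a combination of earlier columns. Its determinant step resembles arguments of DeVore et al. (2013) and Cohen et al. (2016).

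Lemma 2(b) is a version of the classical passage from discrepancy to small approximations (Matoušek et al., 1993). The additional ingredient here is part (a), which gives the corresponding approximation for the sampling error.

## B. Background

**(B1)** The following facts are in Matoušek et al. (2020).

- The norm $\gamma_2$ does not increase on submatrices and is multiplicative under Kronecker products.
- The $n\times n$ triangular all-ones matrix has $\gamma_2=O(\ln 2n)$.
- A matrix $M$ of rank $r\ge1$ has a $q\times q$ submatrix $G$ with $|\det G|^{1/q}\gtrsim\gamma_2(M)/\ln(2r)$ (their Theorem 3.1).
- We have $\Gamma_s/\ln(2s)\lesssim H_s\lesssim\Gamma_s\sqrt{\ln(2m)}$. The left inequality uses the determinant bound of Lovász et al. (1986).

**(B2)** In a Hilbert space, with $N$ linear losses of norm at most $1$, an efficient algorithm has regret $O\big(1+\|x\|\sqrt{N\ln(2+N\|x\|)}\big)$ against every $x$ (Orabona & Pál, 2016).

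**(B3)** On a subspace of $\mathbb R^m$ of dimension at most $s$, one can compute in polynomial time a Euclidean norm with $\|x\|_\infty\le\|x\|\le\sqrt{2s}\,\|x\|_\infty$ (John's theorem; Khachiyan, 1996).

**(B4)** A family of VC dimension at most $v$ has at most $(n+1)^v$ traces on $n$ points. With probability at least $1-\delta$, any two members that agree on $n$ independent samples from $\mu$ have symmetric difference of $\mu$-mass $O((v\ln 2n+\ln(1/\delta))/n)$ (Haussler & Welzl, 1987).

**(B5)** For fixed $d$, the largest discrepancy of $s$ points in $\mathbb R^d$ is $\Theta(s^{1/2-1/(2d)})$ for halfspaces (Alexander, 1990; Matoušek, 1995). It is $O(\ln^{d+1/2}2s)$ for boxes (see Matoušek et al., 2020).

## C. Proofs

### C.1. Proof of Lemma 1

Let $\eta=1/(2\Gamma_s^2(1+\ln s))$, and define

$$\omega_j(i)=\exp\Big(\eta\sum_{l\le j}r_l(i)^2\Big),\qquad\Phi_j=\sum_i\omega_j(i).$$

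The rule picks the unique $r_j$ that minimizes $\Phi_j$ over $b_j+\operatorname{span}(b_1,\dots,b_{j-1})$.

By first-order optimality, $\sum_i\omega_j(i)r_j(i)x(i)=0$ for every $x$ in the span. Hence $r_j$ is also the shortest vector of this affine space in the Euclidean norm weighted by $\omega_j$.

Let $\nu=\omega_s/\Phi_s$, and let $d_j$ be the distance from $b_j$ to the earlier span in $L^2(\nu)$. Using $1-e^{-x}\le x$ and then $\omega_j\le\omega_s$, we get

$$\Phi_j-\Phi_{j-1}\le\eta\sum_i\omega_j(i)r_j(i)^2\le\eta\,\Phi_s\,d_j^2.\tag{4}$$

Let $J$ index the $q$ largest values of $d_j$. Factor $(b_j)_{j\in J}=UC$, with the rows of $U$ of norm at most $\Gamma_s$ and the columns of $C$ of norm at most $1$. By projecting, we may take $C$ to be $q\times q$.

For $j\in J$, the value $d_j$ is at most the distance from $b_j$ to the span of the earlier columns in $J$. The product of the squares of these distances is the Gram determinant. Hadamard's inequality for $C$, and AM–GM for the eigenvalues of $U^\top\operatorname{diag}(\nu)U$, give

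$$\prod_{j\in J}d_j^2\le\det(C)^2\det\big(U^\top\operatorname{diag}(\nu)U\big)\le(\Gamma_s^2/q)^q .$$

The $q$-th largest $d_j^2$ is therefore at most $\Gamma_s^2/q$, so $\eta\sum_jd_j^2\le1/2$. Summing (4) gives $\Phi_s\le m+\Phi_s/2$. Thus $\omega_s(i)\le2m$ for every $i$, which is the claim. □

### C.2. Proof of Lemma 2

**Part (a).** Let $Q=\frac1n\sum_j\mu_j$, $E=\operatorname{span}(a_{z_1},\dots,a_{z_s})$ and $\ell=\ln(3ms/\delta)$. Let $r_{j,y}$ be the $j$-th output of Lemma 1 on the input $a_{z_1},\dots,a_{z_{j-1}},a_y$. Then $r_{j,y}\in a_y+E$ and $\|r_{j,y}\|_\infty^2\le B$.

Fix a row $i$, and put $X_j=r_{j,z_j}(i)^2/B\in[0,1]$. Lemma 1 gives $\sum_jX_j\le1$. Let $\bar X_j=\mathbb E[X_j\mid z_1,\dots,z_{j-1}]$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_j(\bar X_j/2-X_j)\Big)\le1.$$

By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $\sum_j\bar X_j\le2+2\ln(2m/\delta)$ for all rows.

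Set $\bar r_y=\frac1s\sum_jr_{j,y}\in a_y+E$. On this event, Jensen's inequality gives

$$\|\bar r_y\|_\infty\le\sqrt B,\qquad\mathbb E_{y\sim Q}\,\bar r_y(i)^2\lesssim B\ell/s .$$

Modulo $E$, the vector in the lemma equals $\sum_jw_j(\bar r_{y_j}-\mathbb E_{y\sim\mu_j}\bar r_y)$. Given the $z$'s, each coordinate is a sum of independent centered terms. These terms are bounded by $2\sqrt B/n$ and have total variance $O(B\ell/(sn))$. With probability at least $1-\delta/2$, Bernstein's inequality bounds all coordinates by

$$O\Big(\frac{\sqrt B\,\ell}{\sqrt{sn}}+\frac{\sqrt B\,\ell}{n}\Big).$$

The claim follows from $n\ge s$ and $\sqrt B\lesssim\Gamma_s\ell$.

**Part (b).** If $c$ is a probability vector, apply (a) with $n=s$, $\mu_j=c$, $w_j=1/s$ and $\delta=1/2$. Some outcome places $Ac$ within the stated distance of the span of the $2s$ sampled columns. For general $c$, treat its positive and negative parts separately. □

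### C.3. Proof of Lemma 3

Fix an $s$-calm interval $I=(jn,(j+1)n]$. The least-squares fit has the form

$$(F_Ix)(t)=\sum_{q=0}^k\Big(\frac{t-jn}{n}\Big)^q\sum_{\tau\in I^-}w_{q,\tau}x_\tau,\qquad|w_{q,\tau}|\lesssim\frac1n.\tag{5}$$

Indeed, the normalized Gram matrix of these monomials on $I^-$ is positive definite for every $n\ge k+1$, and it has a positive definite limit as $n\to\infty$. Its inverse is therefore uniformly bounded. In particular, $F_I$ has norm $\lesssim1$ from the supremum norm on $I^-$ to that on $I$.

Define $S_\tau(t)=\binom{t-\tau+k}{k}\mathbb 1\{t\ge\tau\}$, so that $\nabla^{k+1}S_\tau$ is the indicator of $\tau$. An *atom* is a sequence $t^qa_y$ with $q\le k$, or a sequence $S_\tau(t)a_y$ with $\tau\in[T]$. There are at most $K(T+k+1)$ atoms.

On $I^-\cup I$, the sequence $u$ is a polynomial of degree at most $k$ plus

$$D(t)=\sum_\tau S_\tau(t)\,A\nabla^{k+1}\mu_\tau ,$$

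where $\tau$ ranges over $I^-\cup I$ without its first $k+1$ points. Since $F_I$ reproduces polynomials,

$$u-p_I=(D-F_ID)-F_I\big((a_{y_\tau}-u_\tau)_\tau\big).\tag{6}$$

**Step 1. The drift.** Consider the matrix $\mathbf S=(S_\tau(t))$ indexed by $I^-\cup I$. Expand the binomial coefficient as a polynomial in $t-jn$ and $\tau-jn$. This writes $\mathbf S$ as a sum of $O_k(1)$ triangular all-ones matrices with rescaled rows and columns, each with total scaling $\lesssim n^k$. By (B1), $\gamma_2(\mathbf S)\lesssim n^kL$.

Any $s$ columns of $\mathbf S\otimes A$ lie in $\mathbf S\otimes A_J$ for some $|J|\le s$. Hence $\Gamma_s(\mathbf S\otimes A)\lesssim n^kL\,\Gamma_s$.

Now $D=(\mathbf S\otimes A)c$ for a vector with $\|c\|_1\le V(I)$. Lemma 2(b) gives a combination $D'$ of at most $4s$ atoms with

$$\max_{t\in I^-\cup I}\|D(t)-D'(t)\|_\infty\lesssim\frac{n^kL^3\Gamma_sV(I)}{s}\le\frac{L^3\Gamma_s}{\sqrt{sn}}.$$

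So $D'-F_ID'$ approximates the first term of (6) to the same order. It uses at most $4(k+2)s$ atoms.

**Step 2. The noise.** Apply Lemma 2(a) to each of the $k+1$ weighted sums in (5), with $\delta=1/(2(k+1)T^3)$. Each sum is within $O_k(L^2\Gamma_s/\sqrt{sn})$ of the span of some $s$ columns, except with probability $\delta$. This event concerns the labels only, because the auxiliary samples merely witness that the columns exist.

The second term of (6) is thus approximated by $(k+1)^2s$ atoms. There are at most $2T$ eligible intervals and $T$ levels, so the total failure probability is at most $1/T$.

**Step 3. Discretization.** The combined approximation uses at most $(k+3)^2s$ atoms. Its supremum norm on $I$ is at most some $R\lesssim L^3$, since $\|u_t\|_\infty\le1$, $\|p_I(t)\|_\infty\lesssim1$ and $\Gamma_s\le\sqrt s$.

For every choice of that many atoms, take a $1/T$-net of the radius-$R$ ball of their span, in the supremum norm on $I$. Let $\mathcal W_{I,s}$ be the union of these nets. The volume bound gives

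$$|\mathcal W_{I,s}|\le\big(K(T+k+1)(1+2RT)\big)^{(k+3)^2s}.$$

Since $1/T\le\Gamma_s/\sqrt{sn}$, this proves (3) for $s>s_0$.

For $s=s_0$, use $\|D(t)\|_\infty\lesssim n^kV(I)\lesssim n^{-1/2}$, and replace Lemma 2(a) by Hoeffding's inequality in Step 2. Then (6) is $O_k(\sqrt{L/n})$, so $w=0$ suffices. □

### C.4. Proof of Theorem 1

We work on the event of Lemma 3 and write $P=P_T^k$.

**Step 1. Linearize and aggregate.** Let $g_t'$ be the observed subgradient, so that $\|g_t'\|_1\le1$ and $\|g_t\|_1\le1$. Since $\|A\theta_t-x_t\|_\infty=\psi(x_t)$ and $\psi(u_t)=0$, convexity gives

$$f_t(\theta_t)-f_t(\mu_t)\le\langle g_t',x_t-u_t\rangle+\psi(x_t)-\psi(u_t)\le2\langle g_t,x_t-u_t\rangle.\tag{7}$$

All weights are positive, and the update telescopes to

$$\sum_t\langle g_t,x_t-\bar x_t\rangle\le1-\sum_hW_T(h).$$

We use $W\ge\beta\ln(W/\beta)$, and $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$. For any set $\mathcal H$ of predictors and any coefficients $\beta_h>0$, these yield

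$$\sum_t\Big\langle g_t,\ x_t-\bar x_t-\sum_{h\in\mathcal H}\beta_hh_t\Big\rangle\le1+\sum_{h\in\mathcal H}\beta_h\Big(\ln\frac{\beta_h}{\pi(h)}+\sum_t\|h_t\|_\infty^2\Big).\tag{8}$$

**Step 2. Count the intervals.** Let $\mathcal M_s$ be the set of maximal $s$-calm intervals, and let $U_s\subseteq[T]$ be their union. Let $T^*<2T$ be the least power of two that is at least $T$. Let $N_s$ count the dyadic intervals with length in $[s,T^*]$ that are not $s$-calm.

The interval $(0,T^*]$ is not calm, and neither is the parent of a maximal calm interval. Every round outside $U_s$ lies in a non-calm interval of length $s$. Hence

$$|\mathcal M_s|\le2N_s,\qquad|[T]\setminus U_s|\le sN_s.\tag{9}$$

At each length $n$, one interval is ineligible, and the others satisfy $\sum_IV(I)\le2P/T^k$. Summing over powers of two,

$$N_s\le\sum_{n=s}^{T^*}\min\Big\{\frac{2T}n,\ 1+\frac{2Pn^{k+1/2}}{T^k\sqrt s}\Big\}\lesssim LM_s.\tag{10}$$

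For the last step, the first terms sum to $O(T/s)$. Alternatively, separate the $1$'s, which sum to $O(L)$. What remains is two geometric series that meet at a value of order $(TP^2/s)^{1/(2k+3)}$.

**Step 3. Build the chain.** If $I'$ is a half of $I$, then $I'^-\cup I'\subseteq I^-\cup I$. So for $s>s_0$, the halves of an $s$-calm interval are $s/2$-calm, and $U_s\subseteq U_{s/2}$. Likewise, all dyadic subintervals of an $s_0$-calm interval that have length at least $s_0$ are $s_0$-calm.

For $s>s_0$, define $\xi^s$ on each $I\in\mathcal M_s$ as the candidate given by (3). Set $\xi^{s_0}=\bar x$. For every level $s$ and every $t\in I\in\mathcal M_s$,

$$\|\xi^s_t-u_t\|_\infty\le\frac{2\rho\Gamma_s}{\sqrt{s|I|}}.\tag{11}$$

At level $s_0$, this holds because $u_t$ lies in all the pilot's balls up to that of $I$. Hence $\bar x_t$ lies in the ball of $I$ as well.

For $s>s_0$, each $I\in\mathcal M_s$ is covered by at most two intervals $I'\in\mathcal M_{s/2}$, each with $|I'|\ge|I|/2$. On $I\cap I'$, (11) gives

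$$\|\xi^s_t-\xi^{s/2}_t\|_\infty\le\frac{6\rho\Gamma_s}{\sqrt{s|I|}}=\frac{\beta_s}2\sqrt{\frac s{|I|}}\le\frac{\beta_s}{2}.$$

On $I\cap I'$, this increment therefore equals $\beta_sh_t$ for a predictor $h$ with $\sum_t\|h_t\|_\infty^2\le s/4$. Its contribution to the right side of (8) is $\lesssim\beta_s sL\lesssim\rho L\Gamma_s$. Let $\mathcal H$ consist of all these predictors, with $\beta_h=\beta_s$.

**Step 4. Sum the costs.** The increments telescope. Let $e_t=u_t-\bar x_t-\sum_{h\in\mathcal H}\beta_hh_t$. On $U_s\setminus U_{2s}$ we have $e_t=u_t-\xi_t^s$, so $\|e_t\|_\infty\le2\rho\Gamma_s/s$. Outside $U_{s_0}$ we have $\|e_t\|_\infty\le2$.

Combine (7)–(10), summing over the $O(L)$ levels with $U_s\neq\emptyset$. Since $M_{2s}\le M_s$,

$$\mathbf{Reg}_T\lesssim1+N_{s_0}+\sum_s\big(\rho L\Gamma_sN_s+\rho\Gamma_sN_{2s}\big)\lesssim\rho L^3\,\Psi(P)\lesssim L^6\,\Psi(P).\qquad\square$$

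### C.5. Proof of Theorem 2

Fix $s\le T$. By (B1), $A$ has a $q\times q$ submatrix $G$ with $q\le s$ and

$$\Lambda\triangleq|\det G|^{1/q}\gtrsim\Gamma_s/\ln(2T).$$

It avoids the zero column $a_K$, so we may number its rows and columns $1,\dots,q$. Since $M_q\ge M_s$, it suffices to construct a random instance with expected regret $\gtrsim\Lambda M_q$. Averaging then gives a fixed instance.

**Step 1. One block.** Take $n\ge q$ rounds and a profile $b(t)\in[0,1]$. Suppose $b=1$ on at least $qw$ rounds, where $w\ge n/(8q)$ is an integer. Put $\lambda=\sqrt{q/n}$, draw $X$ uniformly from $[-1,1]^q$, and set

$$\mu_t(j)=\frac{1+\lambda b(t)X_j}{2q}\qquad(j\le q).$$

The remaining mass goes to label $K$. When $b(t)=1$, we have $(A\mu_t)_i=c_i+\zeta_i$ for $i\le q$, where $c_i$ is a constant and $\zeta=\lambda GX/(2q)$.

Let $\sigma_i^2$ be the residual variance in the linear regression of $\zeta_i$ on $\zeta_{<i}$. The product of these variances is $\det\operatorname{Cov}(\zeta)$. The geometric mean of the $\sigma_i$ is therefore

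$$\sigma=\frac{\lambda\Lambda}{\sqrt{12}\,q}.$$

Divide $qw$ rounds with $b=1$ into $q$ consecutive stages of length $w$. In stage $i$, use

$$f_t(\theta)=|(A\theta)_i-c_i-Z_t|,\qquad Z_t=\zeta_i+\tau_iN_t,\qquad\tau_i=\sqrt w\,\sigma_i,$$

with independent standard normal variables $N_t$. All other losses are zero.

**Step 2. The remaining uncertainty.** Let $Y$ be all the labels of the block, and let $\mathsf h$ denote differential entropy. The $\chi^2$-divergence of $\mu_t$ from its value at $X=0$ is at most $\lambda^2$. Hence $I(X;Y)\le n\lambda^2=q$, and

$$\mathsf h(\zeta\mid Y)\ge q\ln2+q\ln\frac{\lambda\Lambda}{2q}-q\ge q\ln\sigma.$$

Let $Z^{(i)}$ collect the values $Z_t$ of stage $i$. Their mean is sufficient for $\zeta_i$, and it equals $\zeta_i$ plus independent Gaussian noise of variance $\sigma_i^2$. After subtracting the linear prediction from $\zeta_{<i}$, this mean has variance $2\sigma_i^2$. The Gaussian maximum-entropy bound gives

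$$I(\zeta_i;Z^{(i)}\mid Y,\zeta_{<i})\le\tfrac12\ln2.$$

Put $\mathsf h_i=\mathsf h(\zeta_i\mid Y,\zeta_{<i},Z^{(i)})$. The chain rule and the same maximum-entropy bound give, respectively,

$$\sum_i\mathsf h_i\ge q\ln(\sigma/\sqrt2),\qquad e^{\mathsf h_i}\le\sqrt{2\pi e}\,\sigma_i.\tag{12}$$

**Step 3. From uncertainty to regret.** In stage $i$, the decision is a function of $(Y,\zeta_{<i},Z^{(i)})$ and independent randomness. Its error $E_t=(A\theta_t)_i-c_i-\zeta_i$ therefore has entropy at least $\mathsf h_i$. The Laplace maximum-entropy bound gives

$$\mathbb E|E_t|\ge\varepsilon_i\triangleq e^{\mathsf h_i}/(2e),$$

and (12) gives $\varepsilon_i\le\tau_i$.

Since $N_t$ is independent of $E_t$, the expected regret of the round is $\mathbb E\chi(E_t)$, where

$$\chi(x)=\mathbb E|x-\tau_iN_t|-\mathbb E|\tau_iN_t|.$$

This function is even and convex. Its second derivative is twice the density of $\tau_iN_t$, so $\chi(x)\ge x^2/(5\tau_i)$ for $|x|\le\tau_i$. By Jensen's inequality, AM–GM and (12), the expected regret of the block is at least

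$$\sum_{i=1}^q\frac{\sqrt w\,\varepsilon_i^2}{5\sigma_i}\gtrsim q\sqrt w\,\sigma\gtrsim\sqrt{wq/n}\;\Lambda\gtrsim\Lambda.$$

**Step 4. Many blocks.** Taking $n=T$, $b\equiv1$ and $w=\lfloor T/q\rfloor$ gives regret $\gtrsim\Lambda$ with path length zero.

For $P>0$, fix a smooth function $\phi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. For $n\ge4q$, use $\lfloor T/n\rfloor$ independent blocks, with $b(t)=\phi(t/n)$ in local time and $w=\lfloor n/(4q)\rfloor$. Set $b=0$ on leftover rounds. For each block, the other blocks count as independent randomness in Step 3.

A block's perturbation is $b(t)$ times a vector of $\ell_1$-norm at most $\lambda$. Also, $\sum_t|\nabla^{k+1}b(t)|\le n^{-k}\|\phi^{(k+1)}\|_{L^1}$. Hence

$$P_T^k\le\|\phi^{(k+1)}\|_{L^1}\,T^{k+1}\sqrt q\;n^{-k-3/2}.$$

Choose the least integer $n\ge4q$ for which the right side is at most $P$. Then

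$$T/n\gtrsim\min\{T/q,\ (TP^2/q)^{1/(2k+3)}\}.$$

The better of the two constructions has regret $\gtrsim\Lambda\max\{1,\lfloor T/n\rfloor\}\gtrsim\Lambda M_q$. □

### C.6. Proof of Theorem 3

Play arbitrarily in the first two rounds, and then use the epochs $(2n,4n]$ for $n=1,2,4,\dots$. Let $\ell=\ln(3mT)$.

In epoch $n$, let $\bar x$ be the mean of $a_{y_{n+1}},\dots,a_{y_{2n}}$. For $s=1,2,4,\dots,n$, let $E_s=\operatorname{span}(a_{y_1},\dots,a_{y_s})$. Give $E_s$ the norm from (B3), and run the learner from (B2) on it. Let $x_t$ be $\bar x$ plus the sum of these learners' outputs.

Obtain $\theta_t$ and $g_t$ as in steps 2 and 3 of Algorithm 1, which requires only linear programming. Feed $\langle g_t,\cdot\rangle$ to every learner. This functional has dual norm at most $1$ on each $E_s$.

Let $e=A\mu-\bar x$. Apply Lemma 2(a), Hoeffding's inequality and a union bound. With probability at least $1-1/T$, in all epochs there are $e_s\in E_s$ with

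$$\|e-e_s\|_\infty\lesssim\frac{\Gamma_s\ell^2}{\sqrt{sn}},\qquad\|e\|_\infty\lesssim\sqrt{\ell/n}.$$

Set $e_{1/2}=0$. The increment $e_s-e_{s/2}$ lies in $E_s$ and has Euclidean norm $\lesssim\Gamma_s\ell^2/\sqrt n$ there. By (B2), the regret of learner $s$ against it is $\lesssim\Gamma_s\ell^{5/2}$.

The increments sum to $e_n$, and the remainder costs at most $2n\|e-e_n\|_\infty\lesssim\Gamma_n\ell^2$. Summing over the $O(\ell^2)$ pairs $(n,s)$ and applying (7) proves the theorem. □

### C.7. Proof of Theorem 4

Any $T$ columns have at most $(T+1)^v$ distinct rows. Thus (B1) gives

$$\Gamma_T/\ln(3T)\lesssim H_T\lesssim\Gamma_T\sqrt{v\ln(3T)}.$$

The lower bound follows from Theorem 2 with $k=0$ and $P=0$.

For the upper bound, use the epochs $(3n,6n]$, so that three independent batches of $n$ labels are available. Group the sets by their traces on the first batch. Choose one representative from each group, and write $F'$ for the representative of $F$. The representatives form a matrix $A'$ with at most $(n+1)^v$ rows. Define

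$$\Theta'=\{\theta\in\Delta_K:\ \theta(F\triangle F')\le\varepsilon\text{ for all }F\},\qquad\varepsilon=Cv\ln(3T)/n.$$

This polytope is nonempty, since it contains the empirical distribution of the first batch. By (B4), it contains $\mu$ in all epochs with probability at least $1-1/T$.

Run the epoch of Appendix C.6 on $A'$, using the other two batches and projecting onto $A'\Theta'$. Convert each observed subgradient by summing its coordinates within each group. This does not increase its $\ell_1$-norm, and it changes the linearized loss by at most $\varepsilon$ anywhere on $\Theta'$.

The conversion therefore costs at most $6n\varepsilon$ per epoch. Given the first batch, the analysis of Appendix C.6 applies with $\ell\lesssim v\ln(3T)$ and $\Gamma_s(A')\le\Gamma_s$. The expected regret is $\lesssim\Gamma_Tv^5\ln^5(3T)\lesssim H_Tv^5\ln^6(3T)$. □

### C.8. Proofs of Corollary 1 and Remark 3

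**Corollary 1.** For $P\ge1$, we have $M_s\asymp\min\{T/s,(TP^2/s)^{1/(2k+3)}\}$. The two terms meet at $s_*=T/P^{1/(k+1)}\in[1,T]$.

Up to constants, $s^\alpha M_s$ is a power of $s$ with exponent $\alpha-\frac1{2k+3}$ below $s_*$, and it decreases above $s_*$. Its maximum is therefore attained at $s=1$ or $s=s_*$. The values there are $(TP^2)^{1/(2k+3)}$ and $T^\alpha P^{(1-\alpha)/(k+1)}$. Theorems 1 and 2, with (B1), give the claim.

For halfspaces, a union of the extremal point sets in (B5) of sizes $1,2,4,\dots\le T$ satisfies the hypothesis. The upper bound in (B5) holds for every point set. □

**Remark 3.** Let $K=2^T+1$, and take the sets $[1,i]$ for $i\le2^T$. By (B1), $\Gamma_s=O(\ln2s)$, which gives the bound on $\Psi$.

Use blocks of length $n=\lceil\sqrt{T/P}\rceil$. In each block, put mass $1/(4n)$ on a fresh uniform point $z\in[2^T]$ and the rest on $K$. Leftover rounds keep the last distribution and have zero loss. The path length is at most $T/(2n^2)\le P$.

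In the $j$-th round of a block, use the loss $|\theta(F_j)-\mu_t(F_j)|$, where $F_j$ is the $j$-th initial segment queried by binary search for $z$. With probability at least $3/4$, independently of $z$, this point is never sampled in the block. On that event, $\mu_t(F_j)$ is equally likely to be $0$ or $1/(4n)$ given the past.

Each round then costs at least $1/(8n)$ in expectation, while the comparator's loss is always zero. The expected regret is at least $\frac3{32}\lfloor T/n\rfloor\gtrsim\sqrt{TP}$. □
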